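# Free Hessian Measurements Give a Nearly Proportional Saving in Zeroth-Order Minimization of Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessian-informed zeroth-order methods, such as the subspace-based approximate Hessian method (ZO-SAH) of Kim et al., try to save function evaluations by using part of the Hessian. We determine how large this saving can be on quadratics with exact function values. An algorithm first makes free adaptive linear measurements of all but a fraction $\delta$ of the Hessian's degrees of freedom, without seeing the linear term. It then pays for function evaluations. For dimension $d$, condition number $\kappa\ge2$, relative accuracy $\epsilon\le\kappa^{-2}$ and $\delta\ge\kappa^{-1/2}$, we show that the optimal number of evaluations for randomized algorithms is
$$d+\delta\, d\min\{d,\sqrt\kappa\log(1/\epsilon)\},$$
up to absolute constants and a factor $\sqrt{\log(e/\delta)}$. In this range, knowing 99% of the Hessian therefore saves only a constant factor. The upper bound improves the factor $\sqrt\delta$, obtained by leaving a fixed principal block unmeasured, to $\delta$.

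## 1. Introduction

Zeroth-order (ZO) methods minimize a function using only its values. A gradient costs about $d$ values and a Hessian about $d^2/2$. On a quadratic with condition number $\kappa$, one can ignore curvature and spend $O(d\sqrt\kappa\log(1/\epsilon))$ values on conjugate gradients. If the Hessian is already known, $O(d)$ values suffice.

Many methods work between these extremes. In ZO-SAH, Kim, Lee, Lee and Kim [1] select $m$ random coordinates, pair them, and estimate the $2\times2$ Hessian block of each pair. They reuse earlier evaluations to make these blocks almost free. For strongly convex objectives they state a linear rate $(1-\nu)^j$, with $\nu$ proportional to $m/d^2$. They also report that larger blocks cost more evaluations than they save.

This raises the question of what would happen if curvature were entirely free and the blocks covered most of the Hessian. We study it by granting a fraction $1-\delta$ of the Hessian in advance, in any linear form the algorithm chooses. For $\kappa\ge2$, $\epsilon\le\kappa^{-2}$ and $\delta\ge\kappa^{-1/2}$, we obtain two results.

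- **A construction.** Apart from $O(d)$ evaluations, the cost can be multiplied by $O(\delta)$. The main step is that, for $w\ge\sqrt d$ and large $d$, one can use $d-w$ Hessian–vector products to reduce the problem to $w$ variables with condition number $O(1+\kappa w^2/d^2)$.
- **A lower bound.** No randomized algorithm beats this by more than a factor $O(\sqrt{\log(e/\delta)})$, whatever its measurements, memory and update rule.

## 2. Related work

**Hessian-informed zeroth-order methods.** Existing methods use low-rank [2], diagonal [3] or subspace [1, 4] Hessian estimates, or reuse a full estimate for several steps [5]. Lower bounds for reusing Hessians [11] concern an oracle that returns the whole matrix, which determines a quadratic in one call.

**Query lower bounds.** The closest result is due to Dorn et al. [6]. They show that randomized minimization of quadratics to high accuracy needs $\Omega(d\min\{d,\sqrt\kappa\})$ exact values. Like them, we use a Wishart prior, view the posterior as its restriction to an affine slice, and validate the outputs of repeated runs. Their result has no free information and no factor $\log(1/\epsilon)$. Our bound contains that factor, but its main content is the dependence on $\delta$.

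Kerger [7] treats nonsmooth functions. For matrix–vector products without preprocessing, the Wishart bound of Braverman et al. [8] was sharpened to $\Omega(\sqrt\kappa\log(1/\epsilon))$ in [9, 10].

Two further ideas in our lower bound are borrowed. Solving many instances after one preprocessing stage is standard for data structures; see, e.g., [17]. Walking through faces of the semidefinite cone is the rank-reduction argument of Barvinok and Pataki [15, 16]. We estimate how such a walk distorts probability.

**Deflation.** Our construction uses deflation [12] with random probes, as in Nyström preconditioning [13]. It also uses the principle behind Hutch++ [14]: a positive semidefinite matrix either has a few dominant eigenvalues or has concentrated random quadratic forms. Here that principle selects the part of the Hessian to leave unmeasured.

## 3. Preliminaries

**Notation.** Logarithms are natural, and $c,C$ are positive absolute constants that may change between uses. We write
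$$D=\frac{d(d+1)}2,\qquad K=\sqrt\kappa\log\frac1\epsilon,\qquad \ell=\log\frac e\delta .$$
For a subspace $E$, the orthogonal projector is $P_E$, the compression of a symmetric matrix $W$ is $W|_E$, and $\det_EW=\det(W|_E)$. The norm $\|W\|$ is the spectral norm.

**Assumptions 1 (Function properties).** The objective is $f(x)=\frac12x^\top Ax-b^\top x$, where $b\in\mathbb R^d$ and $\kappa^{-1}I\preceq A\preceq I$. Its minimizer is $x^*$ and its minimum is $f^*$.

These functions satisfy the function assumptions of [1], with Hessian Lipschitz constant zero.

**Assumptions 2 (Algorithms).** An algorithm has two stages.

1. In the *curvature stage* it makes at most $(1-\delta)D$ adaptive measurements $\operatorname{tr}(QA)$, with arbitrary symmetric $Q$. It has no access to $b$.
2. In the *query stage* it adaptively evaluates $f$ at most $N$ times and outputs $\hat x$.

All choices are Borel functions of a random seed and earlier answers. The budgets hold for every sequence of answers. For every $f$ in Assumptions 1, with probability at least $2/3$,
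$$f(\hat x)-f^*\le\epsilon\,(f(0)-f^*).\tag{1}$$

Let $N_\delta$ be the smallest possible $N$. Withholding $b$ in the first stage is necessary, since otherwise the free measurements could run conjugate gradients.

## 4. The value of partial Hessians

### 4.1. Choosing the unmeasured subspace

The obvious strategy measures everything outside a principal block of size $w\approx\sqrt\delta\,d$. Eliminating the other variables leaves a problem whose gradients cost $2w$ evaluations. Its condition number can still be $\kappa$, so the cost is of order $d+\sqrt\delta\,dK$. We choose the unmeasured subspace so that the condition number falls too.

Let $c_0\ge1$ be the constant in fact (G1) of Appendix A, and let $C_0$ be a sufficiently large constant. Put
$$\sigma=(C_0w/d)^2,\qquad \tilde A=A+\sigma I,\qquad \sigma_j=4^j\sigma,\qquad n_j=\lceil\sigma_j^{-1/2}\rceil .$$
For $\sigma_j\le2$, Chebyshev approximation gives a polynomial $p_j$ of degree less than $n_j$ with
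$$\tfrac12\le xp_j(x)\le\tfrac32\quad\text{on }[\sigma_j,2].\tag{2}$$
Indeed, the usual error bound is at most $2e^{-\sqrt2}<1/2$.

In Algorithm 1, $\mathcal V$ always denotes the span of the vectors multiplied by $A$ so far, and $V$ is a basis matrix for it. To *probe* $g$ at level $j$ means to multiply $g,A_jg,\dots,A_j^{n_j-1}g$ by $A$. Afterwards $p_j(A_j)g$ is known and lies in $\mathcal V$. Products with vectors already in $\mathcal V$ are computed without a measurement.

> **Algorithm 1. Curvature stage (for $\sigma<1$).**
>
> 1. For $j=0,1,\dots$, while $\sigma_j\le2$:
>    - Set $Y_j=(\tilde A\mathcal V)^\perp$ and $A_j=\tilde A|_{Y_j}$.
>    - **Test.** Probe a standard Gaussian $g\in Y_j$. If $\sigma_jg^\top p_j(A_j)g\ge36c_0^2w$, leave the loop.
>    - **Deflate.** Probe $n_*=\lceil144\cdot128\,c_0^2w\rceil$ new standard Gaussian vectors in $Y_j$.
> 2. Draw a standard Gaussian $G\in\mathbb R^{d\times w}$ and set $U=G-\tilde AV(V^\top\tilde AV)^{-1}V^\top G$.
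> 3. Make further products until $\mathcal V=(\operatorname{range}U)^\perp$.
> 4. Return $\mathcal V$ and the matrix $Z$ with columns in $(A\mathcal V)^\perp$ and $U^\top Z=I$.

### 4.2. Complexity analysis

**Proposition 1 (Upper bound).** *Under Assumptions 1 and 2, for $\kappa\ge1$, $0<\epsilon\le1/2$ and $1/\kappa\le\delta\le1$,*
$$N_\delta\le C\big(d+\delta d\min\{d,K\}\big).$$

**Sketch of proof.** Each level either raises the smallest eigenvalue of the remaining problem or finds that the inverse has trace at least a large multiple of $w$ times its norm. In the second case, a random $w$-dimensional compression of the inverse is nearly scalar. We can therefore precondition that part without measuring it. Removing the shift $\sigma$ leaves condition number $O(1+\kappa\delta)$. Both the number of iterations and their cost shrink by a factor of order $\sqrt\delta$. Appendix A has the full proof. □

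**Proposition 2 (Lower bound).** *Under Assumptions 1 and 2, for $\kappa\ge2$, $0<\epsilon\le\kappa^{-2}$ and $\kappa^{-1/2}\le\delta\le1$,*
$$N_\delta\ge c\left(d+\delta d\min\Big\{d,\frac K{\sqrt{\log(e/\delta)}}\Big\}\right).$$

**Sketch of proof.** A faster algorithm could solve for many random linear terms $b_i$ and still leave $\delta D/2$ Hessian directions unmeasured. We move the Hessian in those directions until it has a $k$-dimensional kernel. No answer changes, so this kernel is almost orthogonal to every solved $b_i$. A change of variables shows that the kernel's distribution is not far enough from uniform to allow this. Appendix B has the full proof. □

**Discussion.** The bounds agree up to constants when $\delta$ is fixed or $K\ge d\sqrt\ell$. Elsewhere a factor of at most $\sqrt\ell$ remains, which we have not removed. The lower bound extends to any function class containing these quadratics. The upper bound is for quadratics in exact arithmetic, and it uses dense adaptive measurements rather than coordinate pairs.

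## 5. Consequences

### 5.1. Illustrative example

Suppose the curvature stage measures exactly the entries outside a fixed $w\times w$ principal block. Applying Proposition 2 in dimension $w$ with $\delta=1$ to the instances $A=I\oplus A'$, $b=(0,b')$ shows that $\Omega(w\min\{w,K\})$ evaluations are needed. For $\kappa=d$ and $\epsilon=d^{-2}$, the orders of growth are as follows.

| Unmeasured fraction | Fixed block | Proposition 1 | Lower bound for all algorithms |
|---|---|---|---|
| $0.01$ | $d^{3/2}\log d$ | $d^{3/2}\log d$ | $d^{3/2}\log d$ |
| $d^{-1/4}$ | $d^{11/8}\log d$ | $d^{5/4}\log d$ | $d^{5/4}\sqrt{\log d}$ |
| $d^{-1/2}$ | $d^{5/4}\log d$ | $d\log d$ | $d\sqrt{\log d}$ |

### 5.2. Limits on improving ZO-SAH

**Corollary 3.** *Let $\kappa\ge2$, $\sqrt\kappa\log\kappa\le d$ and $\kappa^{-1/2}\le\delta\le1$. Consider a method with a curvature stage as in Assumptions 2 and at most $m'$ evaluations per step. Suppose that for some $\nu\in(0,1]$,*
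$$\mathbb E[f(x^j)-f^*]\le\tfrac12(1-\nu)^j\|x^*\|^2$$
*for all $j\ge1$ and all $f$ in Assumptions 1. Then $\nu\le Cm'\sqrt\ell/(\delta d\sqrt\kappa)$.*

*Proof.* We have $\frac12\|x^*\|^2\le\kappa(f(0)-f^*)$. By Markov's inequality, $j=\lceil\nu^{-1}\log(3\kappa^3)\rceil$ steps achieve (1) for $\epsilon=\kappa^{-2}$ with probability at least $2/3$. Proposition 2 gives $m'j\ge c\delta d\sqrt\kappa\log\kappa/\sqrt\ell$, while $j\le C\nu^{-1}\log\kappa$. □

The hypothesis has the form of the guarantee in [1]. On a quadratic, a ZO-SAH step can be simulated with $O(m)$ evaluations, because three values determine the whole line search. Uniformly random pairs are independent of $b$, so their blocks can be supplied in the curvature stage. In the range of Corollary 3, no such variant can have $\nu$ larger than $O(m/(d\sqrt\kappa))$, even with momentum and exact blocks covering 99% of the Hessian.

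## 6. Conclusion

For quadratics in the stated range, the cost of ZO minimization beyond $O(d)$ is proportional to the unmeasured fraction of the Hessian, up to constants and a factor $\sqrt{\log(e/\delta)}$. More than a constant-factor gain in the worst case thus requires measuring almost the whole Hessian. We leave open whether the logarithmic gap can be closed, and whether coordinate pairs alone can achieve the proportional saving.

# Appendix

Appendix A proves Proposition 1, and Appendix B proves Proposition 2.

## A. Analysis of the construction

We use two standard Gaussian estimates.

**(G1)** There is an absolute $c_0\ge1$ with the following property. If $B$ is fixed and $G$ is standard Gaussian with $w$ columns, then with probability at least $1-2e^{-w}$,
$$\big|\,\|BGy\|-\|B\|_F\big|\le c_0\sqrt w\,\|B\|\quad\text{for all unit }y.$$
This is the two-sided Chevet inequality [18, Ch. 11] combined with Gaussian concentration.

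**(G2)** Let $S\succ0$, $n\ge2$ and $\lambda\operatorname{tr}S^{-1}\le n/4$. With probability at least $1-e^{-n/32}$, every $y$ orthogonal to $n$ independent standard Gaussian vectors satisfies $y^\top Sy\ge\lambda\|y\|^2$. This is Gordon's escape theorem [19], since the unit vectors with $y^\top Sy\le\lambda$ have Gaussian width at most $\sqrt{\lambda\operatorname{tr}S^{-1}}\le\sqrt n/2$.

### A.1. Conditioning of the unmeasured part

**Lemma A.1.** *Let $d$ exceed an absolute constant, let $\sqrt d\le w\le d$, and let $\kappa^{-1}I\preceq A\preceq I$. Using $d-w$ products with $A$, one can find a $(d-w)$-dimensional subspace $\mathcal V$ on which $A$ is known, and a basis $Z$ of $(A\mathcal V)^\perp$, such that with probability at least $2/3$,*
$$\operatorname{cond}(Z^\top AZ)\le4(1+C_0^2\kappa w^2/d^2).$$

*Proof.* If $\sigma\ge1$, any $\mathcal V$ and an orthonormal $Z$ suffice. Otherwise run Algorithm 1, and note that $\sigma I\preceq\tilde A\preceq2I$.

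*Budget.* For large $C_0$, the loop makes at most
$$\sum_j(n_*+1)\frac3{\sqrt{\sigma_j}}\le\frac{6(n_*+1)d}{C_0w}\le\frac d2$$
products. There are $O(\log d)$ levels. Each use of (G1) or (G2) below fails with conditional probability at most $2e^{-w}$. For large $d$, all of them succeed with probability at least $2/3$, and we work on that event.

*Test.* We prove by induction that $A_j\succeq\sigma_jI$. This holds for $j=0$. Assume it at level $j$, and put
$$\rho_j=\sigma_j\operatorname{tr}A_j^{-1},\qquad B=(\sigma_jp_j(A_j))^{1/2}.$$
By (2), $\|B\|^2\le3/2$ and $\rho_j/2\le\|B\|_F^2\le3\rho_j/2$. Regarding $g$ as the first column in (G1), we get $|\|Bg\|-\|B\|_F|\le2c_0\sqrt w$. The test compares $\|Bg\|$ with $6c_0\sqrt w$. Hence leaving the loop implies $\rho_j\ge10c_0^2w$, and continuing implies $\rho_j\le128c_0^2w$.

*Deflation.* Suppose the loop continues, with probes $g_1,\dots,g_{n_*}$. Since $36\rho_j\le n_*/4$, fact (G2) applies with $S=A_j$ and $\lambda=36\sigma_j$.

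Each $y\in Y_{j+1}\subseteq Y_j$ is orthogonal to all $\tilde Ap_j(A_j)g_i$. Thus $y'=A_jp_j(A_j)y$ is orthogonal to all $g_i$. By (2) and (G2),
$$\tfrac94\,y^\top A_jy\ge y'^\top A_jy'\ge36\sigma_j\|y'\|^2\ge9\sigma_j\|y\|^2 .$$
So $A_{j+1}\succeq\sigma_{j+1}I$. Since $\dim Y_{j+1}\ge d/2$ and $\tilde A\preceq2I$, this forces $\sigma_{j+1}\le2$. The loop must therefore end through the test, say at level $j$.

*Final subspace.* For the space $\mathcal V$ at the end of the loop, let $Y=(\tilde A\mathcal V)^\perp$ and
$$R=\tilde A^{-1}-V(V^\top\tilde AV)^{-1}V^\top .$$
The spaces $\mathcal V$ and $Y$ are $\tilde A$-orthogonal complements. Hence $R$ equals $(\tilde A|_Y)^{-1}$ on $Y$, vanishes on $Y^\perp$, and satisfies $R\tilde AR=R$.

The last test used $n_j\le3d/(C_0w)\le w$ products, so $Y$ has codimension at most $w$ in $Y_j$. Interlacing gives
$$\|R\|\le1/\sigma_j,\qquad\operatorname{tr}R\ge(\rho_j-w)/\sigma_j\ge9c_0^2w\|R\|.$$
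By (G1), the singular values of $R^{1/2}G$ lie between $\frac23\sqrt{\operatorname{tr}R}$ and $\frac43\sqrt{\operatorname{tr}R}$. Thus $\operatorname{cond}(G^\top RG)\le4$.

Now $U=\tilde ARG$, so $V^\top U=0$ and $U^\top\tilde A^{-1}U=G^\top RG$. Also $U$ has rank $w$ almost surely, because $\operatorname{rank}R\ge d/2\ge w$. Step 3 is therefore possible, and it brings the number of independent products to $d-w$.

After Step 3 we have $(A\mathcal V)^\perp=A^{-1}\operatorname{range}U$. Consequently
$$Z=A^{-1}U(U^\top A^{-1}U)^{-1},\qquad Z^\top AZ=(U^\top A^{-1}U)^{-1}.$$
The claim follows from $\tilde A^{-1}\preceq A^{-1}\preceq(1+\sigma\kappa)\tilde A^{-1}$. □

### A.2. Proof of Proposition 1

The $2d$ values $f(\pm e_i)$ determine $b$ and the diagonal of $A$. Each further value $f(e_i+e_j)$ determines one more entry. Measuring entries in the curvature stage thus gives $N_\delta\le2d+\lceil\delta D\rceil$.

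It remains to prove $N_\delta\le C(d+\delta dK)$. By the bound just obtained, we may assume that $d$ is large and $\delta\ge1/d$.

Apply Lemma A.1 with $w=\lceil\sqrt\delta\,d\rceil$. By symmetry of $A$, the $i$-th independent product needs only $d-i+1$ scalar measurements. The total is $D-w(w+1)/2\le(1-\delta)D$.

In the query stage, first find $b$. For $v\in\mathcal V$ we have $f(v+Zy)=f(v)+f(Zy)$. The first term is known and can be minimized exactly. Central differences give the exact gradient of the second from $2w$ values.

Conjugate gradients [20] reduces the gap of the second term by a factor $\epsilon$ in $O(\sqrt{1+\kappa\delta}\log(1/\epsilon))$ iterations. Its initial gap is at most $f(0)-f^*$. Since $\kappa\delta\ge1$, the total cost is $O(d+\delta dK)$. □

## B. Analysis of the lower bound

### B.1. Wishart matrices and measurement cells

For a subspace $E\subseteq\mathbb R^d$ of dimension $n$, let $\mathbb S(E)$ be the symmetric matrices with range in $E$. Let $\gamma_E$ be the probability measure on $\mathbb S(E)$ with density proportional to $e^{-\operatorname{tr}W}\mathbf 1\{W\succeq0\}$, and write $\gamma=\gamma_{\mathbb R^d}$.

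This is the law of $\frac12G^\top G$ for a standard Gaussian $(n+1)\times n$ matrix $G$. We use the following consequences of standard Wishart formulas [21, Ch. 3].

**(W1)** We have $\gamma(W\succeq\mu I)=e^{-\mu d}$, and conditionally on this event $W-\mu I$ has law $\gamma$. The Gaussian norm bound [18, Ch. 7] gives $\gamma(\|W\|\le3d)\ge3/4$ for $d\ge400$.

**(W2)** Let $W\sim\gamma_E$, and let $H\subseteq E$ have dimension $p$. Then $X=W|_H$ has density proportional to $(\det X)^{(n-p)/2}e^{-\operatorname{tr}X}$, and
$$\det\nolimits_HW\overset{d}=\prod_{i=n-p+2}^{n+1}\xi_i,\qquad\frac{\det_EW}{\det_HW}\overset{d}=\prod_{i=2}^{n-p+1}\xi_i,$$
where the $\xi_i\sim\mathrm{Gamma}(i/2,1)$ are independent. For integers $k\ge1$, AM–GM gives $\mathbb E\xi_i^k\le((i+k-1)/2)^k$.

**(W3)** Write $W\sim\gamma_E$ as $\lambda vv^\top+W'$, where $(\lambda,v)$ is its smallest eigenpair on $E$, and put $E'=E\cap v^\perp$. Take as reference measure Lebesgue measure for $\lambda\ge0$, the uniform law for $E'$, and $\gamma_{E'}$ for $W'$. Then $(\lambda,E',W')$ has density
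$$a_ne^{-\lambda}\det\nolimits_{E'}(W'-\lambda I)\,\mathbf 1\{W'|_{E'}\succeq\lambda I\},\qquad a_n=\frac{2^{n-1}}{(n-1)!}.$$
The form follows from the eigenvalue density, which is proportional to $e^{-\sum\lambda_i}\prod_{i<j}|\lambda_i-\lambda_j|$. The constant follows by shifting $W'$ and using $\mathbb E_{\gamma_{E'}}\det_{E'}W'=n!/2^{n-1}$.

A *scheme* is a deterministic adaptive Borel sequence of $M$ linear measurements, the first of which is the trace. The *cell* $\mathcal C(W)$ consists of all symmetric matrices that give the same answers as $W$. It is an affine space of codimension at most $M$.

For positive semidefinite $W\in\mathbb S(E)$, let the *anchor* $J_E(W)$ be the positive semidefinite element of $\mathcal C(W)\cap\mathbb S(E)$ with least spectral norm. Ties are broken by least Frobenius norm. The anchor is unique and is a semialgebraic function of $P_E$, the measurements and the answers. It is therefore Borel, and constant on each cell.

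### B.2. Moving to a smaller face

**Lemma B.1.** *Suppose $1\le h\le n(n+1)/2-M$. For every Borel $F\ge0$,*
$$\mathbb E_{\gamma_E}F\le a_n\,\mathbb E\left[\operatorname{tr}W'\,\det\nolimits_{E'}W'\int_0^1F\big((1-\tau)W'+\tau J_E(W')\big)(1-\tau)^{h-1}d\tau\right],$$
*where $E'$ is a uniform hyperplane of $E$ and $W'\sim\gamma_{E'}$.*

*Proof.* Let $W\sim\gamma_E$. Apply Fubini's theorem one measurement at a time, skipping those that are constant on the current affine space. Conditionally on the answers, $W$ has the original density restricted to $\mathcal C(W)\cap\mathbb S(E)$. The trace is constant there. So $W$ is uniform on the compact convex set $\mathcal K$ of positive semidefinite matrices in that affine space. Almost surely $\mathcal K$ has dimension $\zeta\ge h$.

Let $J=J_E(W)$, and let $W^+$ be the last point of $\mathcal K$ on the ray from $J$ through $W$. Then $W^+|_E$ is singular and $W=(1-\tau)W^++\tau J$ for some $\tau\in[0,1)$.

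For any Borel set $\mathcal S$, the homothety with center $J$ and ratio $1-\eta$ maps $\{W^+\in\mathcal S\}$ onto $\{W^+\in\mathcal S,\tau\ge\eta\}$. Given the answers, $\tau$ is therefore independent of $W^+$ and has density $\zeta(1-\tau)^{\zeta-1}\le\zeta(1-\tau)^{h-1}$. Since $J=J_E(W^+)$, it suffices to prove
$$\mathbb E[\zeta\,\Phi(W^+)]\le a_n\,\mathbb E[\Phi(W')\operatorname{tr}W'\det\nolimits_{E'}W']\tag{3}$$
for Borel $\Phi\ge0$. This compares two finite Borel measures, so we may take $\Phi$ continuous with compact support.

If $\tau\le\eta$, then $\|W-W^+\|\le\eta\operatorname{tr}W$ and $\lambda_{\min}(W|_E)\le\eta\operatorname{tr}W$. Also $\operatorname{tr}W=\operatorname{tr}W^+$ and $\mathbb P(\tau\le\eta)\le D\eta$. By uniform continuity of $\Phi$,
$$\begin{aligned}\mathbb E[\zeta\,\Phi(W^+)]&=\lim_{\eta\downarrow0}\eta^{-1}\mathbb E[\Phi(W^+)\mathbf 1\{\tau\le\eta\}]\\&\le\limsup_{\eta\downarrow0}\eta^{-1}\mathbb E\big[\Phi(W)\mathbf 1\{\lambda_{\min}(W|_E)\le\eta\operatorname{tr}W\}\big].\end{aligned}$$
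In the coordinates of (W3), the last event is $\lambda\le\eta\operatorname{tr}W'/(1-\eta)$. By dominated convergence, the limit equals the right side of (3). □

### B.3. A determinant bound

Iterating Lemma B.1 produces a product of determinants. We control it by compressing to a random subspace, on which the determinant is less sensitive to shifts.

Let $k,q$ be positive integers with $10k\le q\le d/2$, and put $p=d-q$. Let $E$ have codimension $k$. A $p$-dimensional subspace $H\subseteq\mathbb R^d$ is *good for $E$* if $T=P_E|_H$ is invertible and
$$\det T\le(8q/d)^k,\qquad\operatorname{tr}T^{-1}\le2d.$$

**Lemma B.2.** *A uniform $H$ is good for $E$ with probability at least $3/4$. If $H$ is good, $W\sim\gamma_E$ and $a\ge0$, then*
$$\mathbb E\big[\det\nolimits_H(W+aI)^k\big]\le\Big(\frac{8q}d\Big)^{k^2}\Big(\frac{d!}{2^pq!}\Big)^ke^{4adk/q}.$$

*Proof.* The spectrum of $T$ consists of $p-k$ ones and the spectrum of $B=P_{H^\perp}|_{E^\perp}$. Since $\mathbb E\operatorname{tr}B=kq/d$, Markov's inequality and AM–GM give the determinant condition with probability at least $7/8$.

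The spectrum of $B$ is distributed as that of $(S_1+S_2)^{-1}S_1$, where $S_1,S_2$ are independent standard $k\times k$ Wishart matrices with $q$ and $p$ degrees of freedom. Thus $\operatorname{tr}T^{-1}$ is distributed as $p+\operatorname{tr}(S_1^{-1}S_2)$. The last term has mean $kp/(q-k-1)\le d/8$. So the trace condition also holds with probability at least $7/8$.

Now fix a good $H$. In suitable orthonormal bases, $W|_H=T^{1/2}XT^{1/2}$, where $X$ is the compression of $W$ to $P_EH$. Hence
$$\det\nolimits_H(W+aI)=\det T\,\det(X+S),\qquad S=aT^{-1}.$$
By (W2), the density of $X$ is proportional to $(\det X)^\alpha e^{-\operatorname{tr}X}$ with $\alpha=(q-k)/2$. Put $\beta=k/(\alpha+k)\le2k/q$. Concavity of $\log\det$ gives
$$\det(X+S)^k(\det X)^\alpha\le\det(X+\beta S)^{\alpha+k}.$$
Substitute $X'=X+\beta S$ and enlarge the domain of integration to the whole cone. This yields
$$\mathbb E\det(X+S)^k\le e^{\beta\operatorname{tr}S}\,\mathbb E(\det X)^k.$$
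Finally, $\beta\operatorname{tr}S\le4adk/q$, and (W2) gives $\mathbb E(\det X)^k\le\prod_{i=q+1}^d(i/2)^k$. □

### B.4. The hard distribution

Let $\kappa\ge2$, and set
$$s=\max\big\{1,\ d\sqrt{3/(\kappa-1)}\big\},\qquad\mu=s^2/d.$$
Then $\mu\le3d$ and $\mu+3d\le\kappa\mu$. Fix an integer $k$ with
$$1\le k\le\min\{s,\ \delta d/400\},\tag{4}$$
and put $q=\lceil192k/\delta\rceil$. Then $10k\le q\le193k/\delta\le d/2$.

Let $H$ be a uniform subspace of codimension $q$, and define
$$R_H(W)=\frac{\det W}{\det_HW},\qquad\rho=\frac{(q+k)!}{2^qk!}.$$
By (W2), $\mathbb E_\gamma R_H^k\le\rho^k$. Let
$$\Omega=\big\{W:\ \mu I\preceq W\preceq(\mu+3d)I,\quad\mathbb E_HR_H(W)^k\le4e^{s^2}\rho^k\big\}.$$
By (W1) and Markov's inequality, $\gamma(\Omega)\ge\frac34e^{-s^2}-\frac14e^{-s^2}=\frac12e^{-s^2}$. The hard distribution is $\pi=\gamma(\,\cdot\mid\Omega)$.

Fix $W\in\Omega$ and any $E$ of codimension $k$. With probability at least $1/2$, the subspace $H$ is good for $E$ and satisfies $R_H(W)^k\le16e^{s^2}\rho^k$. Therefore
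$$(\det W)^k\le32e^{s^2}\rho^k\,\mathbb E_H\big[\mathbf 1\{H\text{ good for }E\}(\det\nolimits_HW)^k\big].\tag{5}$$

**Lemma B.3.** *Consider a scheme with $M\le D-\delta D/2$. Let $\mathcal A\subseteq\Omega$ be Borel, and let $\mathcal B$ be a Borel set of $k$-dimensional subspaces. Suppose that for each $W\in\mathcal A$, every $k$-dimensional subspace annihilated by some matrix of $\mathcal C(W)$ lies in $\mathcal B$. Then, for a uniform $k$-dimensional subspace $\mathcal N$,*
$$\pi(\mathcal A)\le\exp\big(2s^2+Ck\log d+Ck^2\ell\big)\,\mathbb P(\mathcal N\in\mathcal B).$$

*Proof.* Put $h=\delta D/2-kd$. By (4),
$$h-1-kd\ge\delta d^2/4-3kd\ge\delta d^2/8.$$
Lemma B.1 applies with this $h$ in each dimension from $d$ down to $d-k+1$. Using it $k$ times gives
$$\gamma(\mathcal A)\le\prod_{j=1}^k\frac{2^{d-j}}{(d-j)!}\ \mathbb E\int_{[0,1]^k}\mathbf 1_{\mathcal A}(W_0)\,\theta_k^{h-1}\prod_{j=1}^k\big(\operatorname{tr}W_j\,\det\nolimits_{E_j}W_j\big)\,d\tau.\tag{6}$$
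Here $\mathbb R^d=E_0\supset\dots\supset E_k$ is a uniform flag with $\dim E_j=d-j$, the matrix $W_k$ has law $\gamma_{E_k}$, and
$$J_j=J_{E_{j-1}}(W_j),\qquad W_{j-1}=(1-\tau_j)W_j+\tau_jJ_j,\qquad\theta_j=\prod_{i\le j}(1-\tau_i).$$

We bound the integrand when $W_0\in\mathcal A$. All $W_j$ and $J_j$ are positive semidefinite and lie in one cell. Hence $\operatorname{tr}W_j=\operatorname{tr}W_0\le6d^2$, and $\mathcal N=E_k^\perp$ lies in $\mathcal B$. Unrolling the recursion gives
$$W_0=\theta_jW_j+\sum_{i\le j}\tau_i\theta_{i-1}J_i .$$
Thus $\theta_jW_j\preceq W_0$. Since also $W_0\succeq\mu I$,
$$\det\nolimits_{E_j}W_j\le\theta_k^{-d}\det\nolimits_{E_j}W_0\le\theta_k^{-d}\mu^{-j}\det W_0.\tag{7}$$

Minimality of the anchor gives $\|J_i\|\le\|W_{i-1}\|$, so $\theta_{i-1}\|J_i\|\le\|W_0\|\le6d$. With $t=\sum_i\tau_i$, we obtain
$$W_0\preceq W_k+6dt\,I,\qquad\theta_k\le e^{-t}.\tag{8}$$
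By (7), (5) and (8), the integrand in (6) is at most
$$\mathbf 1_{\mathcal B}(\mathcal N)\,e^{-\delta d^2t/8}(6d^2)^k\mu^{-k(k+1)/2}\,32e^{s^2}\rho^k\ \mathbb E_H\big[\mathbf 1\{H\text{ good for }E_k\}\det\nolimits_H(W_k+6dtI)^k\big].$$

This expression does not depend on the scheme. Integrate over $W_k$ using Lemma B.2. The resulting factor $e^{24d^2kt/q}$ is at most $e^{\delta d^2t/8}$ by the choice of $q$, so the dependence on $t$ cancels. For the remaining constants, use
$$\rho\,\frac{d!}{2^pq!}=\frac{d!}{2^d}\binom{q+k}k,\qquad\binom{q+k}k\le\Big(\frac{2eq}k\Big)^k,\qquad\frac{2^{d-j}}{(d-j)!}\cdot\frac{d!}{2^d}\le d^j,\qquad\frac d\mu=\frac{d^2}{s^2}.$$
They give
$$\begin{aligned}\gamma(\mathcal A)&\le32e^{s^2}(6d^2)^k\Big(\frac ds\Big)^{k^2+k}\Big(\frac{8q}d\Big)^{k^2}\Big(\frac{2eq}k\Big)^{k^2}\mathbb P(\mathcal N\in\mathcal B)\\&\le32e^{s^2}(6d^3)^k\Big(\frac{7q}k\Big)^{2k^2}\mathbb P(\mathcal N\in\mathcal B),\end{aligned}$$
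where the last step uses $s\ge k\ge1$. To finish, use $q/k\le193/\delta$ and divide by $\gamma(\Omega)\ge e^{-s^2}/2$. □

### B.5. Proof of Proposition 2

Fix a successful algorithm with budget $N$.

**The term $d$.** Take $A=I$. Then (1) implies $\|\hat x-b\|^2\le\|b\|^2/4$. Comparing $b$ with $-b$ shows that $N\ge1$.

Let $b$ be standard Gaussian. Each evaluation reveals one linear functional of $b$. If $N\le d/2$, then given the answers, $b$ is still standard Gaussian on a subspace of dimension at least $d/2$. With probability tending to one as $d\to\infty$, we then have $\|\hat x-b\|^2\ge0.4d$ and $\|b\|^2\le1.1d$, which contradicts success. Hence $N\ge cd$ for all $d$.

We may now assume that $\delta d\ge800$ and that $\epsilon\le\epsilon_0$ for a small absolute $\epsilon_0$. Otherwise the claimed bound is $O(d)$, because $\kappa\le\epsilon^{-1/2}$.

**Parameters.** Since $\delta\ge\kappa^{-1/2}$,
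$$d/\sqrt\kappa\le s\le1+3d/\sqrt\kappa\le4\delta d,\qquad1\le\ell\le\log(1/\epsilon).$$
Thus $k=\lceil s/(3200\sqrt\ell)\rceil$ satisfies (4), and $d/k\le3200\sqrt{\kappa\ell}$.

Draw $W\sim\pi$ and an independent uniform unit vector $b$. Dividing both by $\kappa\mu$ gives an instance of Assumptions 1. Fix a seed for which the algorithm succeeds with probability at least $2/3$ over this distribution. Success implies
$$\|W\hat x-b\|^2\le\epsilon\kappa.\tag{9}$$

**Several linear terms.** Let $r\ge1$ be an integer with $r(N+d)\le\delta D/4$. For fixed unit vectors $b_1,\dots,b_r$, define the following scheme.

1. Measure the trace and run the curvature stage once.
2. For each $i$, run the query stage with linear term $b_i$, obtaining $\hat x_i$. Since $b_i$ is fixed, an evaluation at $x$ is the linear measurement $x^\top Wx$.
3. Measure all coordinates of each $W\hat x_i$.

The scheme makes at most $1+(1-\delta)D+\delta D/4\le D-\delta D/2$ measurements.

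Let $\mathcal A$ consist of the $W\in\Omega$ for which (9) holds for at least $r/2$ indices. Let $\mathcal B$ consist of the $\mathcal N$ with $\|P_{\mathcal N}b_i\|^2\le\epsilon\kappa$ for at least $r/2$ indices.

If $W'\in\mathcal C(W)$ annihilates $\mathcal N$, then $W\hat x_i=W'\hat x_i$ is orthogonal to $\mathcal N$. Hence $\|P_{\mathcal N}b_i\|\le\|b_i-W\hat x_i\|$, and Lemma B.3 applies.

**Averaging.** Now let the $b_i$ be independent and uniform. The expected fraction of successful runs is at least $2/3$, so $\mathbb E\,\pi(\mathcal A)\ge1/3$.

For fixed $\mathcal N$ and $0<\beta<1$, [22, Lemma 2.2] gives
$$\mathbb P\big(\|P_{\mathcal N}b\|^2\le\beta k/d\big)\le(e\beta)^{k/2}.$$
Take $\beta=\epsilon\kappa d/k$. For small $\epsilon_0$,
$$e\beta\le3200e\,\epsilon\kappa^{3/2}\sqrt\ell\le3200e\,\epsilon^{1/4}\sqrt{\log(1/\epsilon)}\le\epsilon^{1/5}.$$
A union bound over sets of indices gives
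$$\mathbb E\,\mathbb P(\mathcal N\in\mathcal B)\le2^r\epsilon^{kr/20}\le\epsilon^{kr/40}.$$

Average the inequality of Lemma B.3 over the $b_i$, take logarithms, and divide by $k$. This gives
$$r\log\frac1\epsilon\le C\Big(\frac{s^2}k+\log d+k\ell\Big)\le C\big(s\sqrt\ell+\log d+\ell\big)\le C\Big(\frac{d\sqrt\ell}{\sqrt\kappa}+\log\frac1\epsilon\Big).$$
The last step uses $\log d\le d/\sqrt\kappa+\log\sqrt\kappa$.

Every admissible $r$ is therefore at most $C(1+d\sqrt\ell/K)$. Apply this to $r=\lfloor\delta D/(4(N+d))\rfloor$, for which the bound is trivial if $r=0$. We obtain
$$N+d\ge c\,\delta D\min\Big\{1,\frac K{d\sqrt\ell}\Big\}.$$
Together with $N\ge cd$, this proves Proposition 2. □
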